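# THE LAGRANGE MULTIPLIER RULE FAILS AT SMOOTH MINIMA OF TRIPLE INTEGRALS WITH POLYNOMIAL RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that the Lagrange multiplier rule is false for integrals in $n\ge3$ variables, even if all data are polynomial and abnormal multipliers are allowed. We give nine first order restrictions of degree at most two, in Cauchy–Kovalevskaya form, and a quadratic Lagrangian which is strictly convex in the gradient. This problem has a $C^\infty$ absolute minimum which is not formally stationary and has no nonzero distribution multipliers on any open set. The example comes from a general construction, which removes the multipliers of a first order problem with noncharacteristic restrictions and leaves its competitors unchanged.

We also give a polynomial problem in three variables for which the absolute minima form a residual subset of an open set of smooth admissible fields. The minima in both examples are not analytic.

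KEY WORDS & PHRASES: *Lagrange multiplier rule, Multiple integrals, Formal stationarity, Lewy operator, CR functions*

## 1. INTRODUCTION

In this paper we study first order conditions for multiple integrals restricted by partial differential equations. Our starting point is the treatment of curves by BUS [1982]. Following Takens, he splits the multiplier rule into two steps. First, a stationary curve should be *formally* stationary, that is, stationary for variations which satisfy the restrictions only to first order (his Proposition 5.3, for analytic affine systems). Second, a formally stationary curve has multipliers (his Theorem 3.8).

The first step needs a qualification. The zero trajectory of $\dot q_1=u$, $\dot q_2=q_1^2$ is isolated, but it is not formally stationary for the cost $q_1$ (see also BRYANT & HSU [1993]). For curves there are two established remedies.

* One may allow an abnormal multiplier. Every minimum then has a nonzero multiplier pair, and a minimum without abnormal multipliers is formally stationary (BLISS [1930], HSU [1992]).
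* One may restrict attention to generic curves. For strongly accessible analytic systems, generic smooth inputs give trajectories without abnormal multipliers (SONTAG [1992]).

For multiple integrals the validity of the rule is an old question; see GIAQUINTA & HILDEBRANDT [1996, Ch. 2]. Exact variations can be constructed if the linearized restrictions are suitably invertible (GROMOV [1986, §2.3]; for recent linear theory see ISETT, MAO, OH & TAO [2025]). For general restrictions one works with infinitesimal or jet-theoretic notions of stationarity, as in CHRASTINOVÁ & TRYHUK [2023] and ABAKUMOVA & LYAKHOVICH [2026]. This leaves the question whether an actual minimum must satisfy the resulting equations.

We show that it need not, and that both remedies fail for polynomial data. Theorem 4.1 gives, for every $n\ge3$, a smooth absolute minimum with neither normal nor abnormal distribution multipliers. It shows that each of the two steps can fail. Theorem 5.3 gives, for $n=3$, an open set of smooth admissible fields whose generic member is an absolute minimum, although no member is formally stationary.

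The closest earlier work concerns linear equations. Building on LEWY [1957] and HÖRMANDER [1960], NIRENBERG [1974] and JACOBOWITZ & TREVES [1983] found homogeneous equations with smooth, non-analytic coefficients and only trivial solutions. We use Hörmander's test functions and the category method of this literature. To obtain polynomial data, the bad coefficient has to become one of the unknowns. It must then be held fixed by further equations, which normally bring multipliers of their own. Our main device is a nonlinear system which holds the coefficient fixed and has no multipliers. Section 5 uses the classical extension theory of CR functions instead.

Fields and data are smooth, i.e. $C^\infty$, except where another regularity is stated. A set is *residual* if it contains a countable intersection of dense open sets. The pairing $\langle\cdot,\cdot\rangle$ of distributions and test functions is bilinear, and $A^t$ is the formal transpose of a differential operator $A$. A complex unknown or equation counts as two real ones.

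## 2. THE RESTRICTED VARIATIONAL PROBLEM

Let $G\subset\mathbb R^n$ be open, with points denoted by $q$. For fields $u:G\to\mathbb R^m$ we consider the action $\int L[u]$ under the restriction $P[u]=0$, where

$$L[u]=L(q,u,\nabla u)\in\mathbb R,\qquad P[u]=P(q,u,\nabla u)\in\mathbb R^p.$$

**DEFINITION 2.1.** A locally Lipschitz field is *admissible* if it satisfies the restriction almost everywhere. A *competitor* of a smooth admissible field $u$ is an admissible field $\tilde u$ which equals $u$ outside a compact subset of $G$. We call $u$ an *absolute minimum* if

$$\int_G\big(L[\tilde u]-L[u]\big)\ge0$$

for all competitors. The minimum is *strict* if equality implies $\tilde u=u$.

So an absolute minimum solves the minimum problem with its own boundary values, in the Lipschitz class, on every ball with closure in $G$.

Let $A$ be the linearization of $P$ at $u$, and $\sigma(\xi):\mathbb R^m\to\mathbb R^p$ its principal symbol. Let $E$ be the Euler expression of $L$ at $u$. The first variation of the action in a compactly supported direction $\delta u$ is $\int E\cdot\delta u$.

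**DEFINITION 2.2.** A *variation* of $u$ is a smooth family $u_\varepsilon$, $|\varepsilon|<\varepsilon_0$, of admissible fields with $u_0=u$, all equal to $u$ outside one compact set. A *formal variation* is a field $\delta u\in C_c^\infty$ with $A\,\delta u=0$. We call $u$ *stationary* if the first variation vanishes on the velocities of all variations, and *formally stationary* if it vanishes on all formal variations.

**DEFINITION 2.3.** A *multiplier pair* on a nonempty open set $G'\subset G$ consists of $\lambda_0\in\mathbb R$ and an $\mathbb R^p$-valued distribution $\lambda$ on $G'$ such that

$$\lambda_0E+A^t\lambda=0. \tag{2.1}$$

A nonzero pair is *normal* if $\lambda_0\neq0$, and *abnormal* otherwise.

An absolute minimum is stationary. A normal pair on $G'$ makes $u$ formally stationary on $G'$. Abnormal pairs do not depend on $L$. The version of the multiplier rule which we shall disprove is a very weak one: it asks only for a nonzero pair on *some* open set.

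## 3. THE REMOVAL OF MULTIPLIERS

Let $n\ge3$, and denote the first three coordinates by $x,y,t$. We use the Lewy operator in the form

$$\Lambda=\partial_x+i\partial_y-ix\,\partial_t,\qquad \Lambda^t=-\Lambda .$$

Let $\mathcal A$ be the Fréchet space of smooth complex functions $a(y,t)$ on $\mathbb R^2$. We regard its elements as functions on $\mathbb R^n$. For complex unknowns $c,f,g$ consider the system

$$\partial_xc=f,\qquad \Lambda f=g,\qquad \Lambda g=cg. \tag{3.1}$$

Every $a\in\mathcal A$ gives a solution $(c,f,g)=(a,0,0)$. We need two properties of the generic $a$. Their proofs are given in Appendices A and B.

**PROPOSITION 3.1.** *Let $Q$ be either the scalar operator $\partial_x\Lambda$, or a first order matrix operator on $G$ whose principal symbol is everywhere injective at the covectors $dx$ and $dt+x\,dy$. Let $\rho$ be a fixed smooth function with values in the target space of $Q$. Then the following holds for all $a$ in a residual subset of $\mathcal A$. If a distribution $\lambda$ on an open subset of $G$ satisfies*

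$$Q(\Lambda+a)\lambda=\kappa\rho \tag{3.2}$$

*for some constant $\kappa$, then $\lambda=0$.*

In the matrix case $\Lambda+a$ acts on each component of $\lambda$.

**PROPOSITION 3.2.** (i) *A compactly supported Lipschitz solution of $\Lambda f=0$ is zero.*

(ii) *For all $a$ in a residual subset of $\mathcal A$, the solution $(a,0,0)$ of* (3.1) *on $\mathbb R^n$ has no competitor other than itself.*

Now let a problem $(P,L)$ as in Section 2 be given. Its *enlargement* has the same Lagrangian and the additional complex unknowns $c,f,g,k_1,\dots,k_p$. Its restrictions are (3.1) together with

$$P_l[u]=\operatorname{Re}k_l,\qquad \Lambda k_l=ck_l\qquad(l=1,\dots,p). \tag{3.3}$$

The enlargement of a polynomial problem is polynomial. If $u$ is admissible for the given problem, then

$$U_a:\qquad (u,c,f,g,k)=(u,a,0,0,0)$$

is admissible for the enlargement.

**THEOREM 3.3.** *Let $n\ge3$, and let $u$ be a smooth admissible field such that*

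$$\sigma(dx)\ \text{and}\ \sigma(dt+x\,dy)\ \text{are surjective at every point of } G. \tag{3.4}$$

*Then, for all $a$ in a residual subset of $\mathcal A$:*

(i) *the competitors of $U_a$ are exactly the fields $(\tilde u,a,0,0,0)$ with $\tilde u$ a competitor of $u$;*

(ii) *the formal variations of $U_a$ are exactly the fields $(\delta u,0,0,0,0)$ with $\delta u$ a formal variation of $u$;*

(iii) *every multiplier pair of $U_a$, on any open subset of $G$, has $\lambda=0$ and $\lambda_0E=0$.*

**PROOF.** Choose $a$ with the following properties, each of which holds on a residual set:

* Proposition 3.2(ii) holds for $a$.
* Proposition 3.1 with $Q=\partial_x\Lambda$, $\rho=0$ holds for both $a$ and $-a$.
* Proposition 3.1 with $Q=A^t$, $\rho=E$ holds for $a$. This choice of $Q$ is allowed by (3.4).

The second property implies that $\Lambda-a$ has zero kernel on every open subset of $G$.

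Consider a competitor of $U_a$. Extend its components $(c,f,g)$ by $(a,0,0)$ outside $G$. By Proposition 3.2(ii) they equal $(a,0,0)$ everywhere. Then $(\Lambda-a)k_l=0$, so $k=0$, and (3.3) reduces to $P=0$. The converse is clear, and (i) follows.

A formal variation satisfies $(\Lambda-a)\delta g=0$ and $(\Lambda-a)\delta k_l=0$, because $g$ and $k$ vanish at $U_a$. So $\delta g=\delta k=0$. Proposition 3.2(i) then gives $\delta f=0$. Finally $\partial_x\delta c=0$, and compact support gives $\delta c=0$. This proves (ii).

For (iii), we write the restriction terms of the augmented action as

$$\langle\mu,P[u]-\operatorname{Re}k\rangle+\operatorname{Re}\Big(\langle\eta,\Lambda k-ck\rangle+\langle\lambda_1,\Lambda g-cg\rangle+\langle\lambda_2,\Lambda f-g\rangle+\langle\lambda_3,\partial_xc-f\rangle\Big).$$

Here $\mu$ is real, the other multipliers are complex, and $\mu,\eta$ have $p$ components. Varying $u$ and $k$ at $U_a$ gives

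$$A^t\mu=-\lambda_0E,\qquad (\Lambda+a)\eta=-\mu .$$

Varying $g$, $f$ and $c$ gives

$$(\Lambda+a)\lambda_1=-\lambda_2,\qquad \Lambda\lambda_2=-\lambda_3,\qquad \partial_x\lambda_3=0.$$

Hence

$$A^t(\Lambda+a)\eta=\lambda_0E,\qquad \partial_x\Lambda(\Lambda+a)\lambda_1=0.$$

By the choice of $a$ we have $\eta=0$ and $\lambda_1=0$. Therefore $\mu$, $\lambda_2$, $\lambda_3$ and $\lambda_0E$ vanish as well. □

**REMARK 3.4.** Locally, (3.4) only requires one noncharacteristic covector. If $\sigma(\xi)$ is surjective at a point for one real $\xi$, then it is so for a dense open set of $\xi$. Choose affine coordinates centred at the point, with $dx$ and $dt$ in this set. Then (3.4) holds in a neighbourhood.

## 4. THE LAGRANGE PROBLEM WITH POLYNOMIAL DATA

We now take $G=\mathbb R^n$. The field $U=(h,v,c,f,g,k)$ has components $h\in\mathbb R$, $v\in\mathbb R^n$ and $c,f,g,k\in\mathbb C$. The restrictions are

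$$\operatorname{div}v=h^2+\operatorname{Re}k,\qquad \Lambda k=ck,\qquad \partial_xc=f,\qquad \Lambda f=g,\qquad \Lambda g=cg. \tag{4.1}$$

These are nine real equations of degree at most two for $n+9$ real unknowns. They are solved for the $x$-derivatives of $v_1,k,c,f,g$. In particular they have maximal rank everywhere. We consider two Lagrangians:

$$L_1=h+|\nabla U|^2,\qquad L_2=v_1+|\nabla v|^2 .$$

**THEOREM 4.1.** *Let $n\ge3$. Let $U_a$ be the field with $c=a$ and all other components zero. For all $a$ in a residual subset of $\mathcal A$, the following statements hold under the restrictions* (4.1).

(i) *$U_a$ is a strict absolute minimum for $L_1$ and for $L_2$.*

(ii) *For neither Lagrangian does $U_a$ have a nonzero multiplier pair on any open set.*

(iii) *For $L_1$, the field $U_a$ is not formally stationary on any nonempty open set. For $L_2$ it is formally stationary on $\mathbb R^n$.*

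**PROOF.** System (4.1) is the enlargement of $P=\operatorname{div}v-h^2$. The symbol of $P$ is surjective at every nonzero real covector. So we may choose $a$ according to Theorem 3.3, applied to $(P,L_2)$ at $(h,v)=0$.

A competitor has $c=a$, $f=g=k=0$ and $\operatorname{div}v=h^2$, with $h,v$ compactly supported. Integration gives $h=0$. Moreover,

$$\int v_1=-\int x\operatorname{div}v=0 .$$

For both Lagrangians the increase of the action is therefore $\int|\nabla v|^2$. This proves (i).

The formal variations consist of an arbitrary test function $\delta h$ and a divergence-free test field $\delta v$. The first variation is $\int\delta h$ for $L_1$, and $\int\delta v_1=0$ for $L_2$. This proves (iii).

The Euler expression of $L_2$ at $U_a$ vanishes nowhere, so Theorem 3.3(iii) gives (ii) for $L_2$. In particular there are no abnormal pairs. A normal pair for $L_1$ is excluded by (iii). □

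**REMARK 4.2.** The minimum $U_a$ is not isolated, since every divergence-free test field gives a variation. With $L_1$ the passage from stationarity to formal stationarity fails, although there is no abnormal multiplier. With $L_2$ the passage from formal stationarity to multipliers fails. Neither can happen for curves.

## 5. THE GENERIC ADMISSIBLE FIELD

The field $U_a$ satisfies the extra equations $f=g=k=0$. One might therefore hope that the rule fails only at special solutions of the restrictions. We now show that this is false too.

Let $n=3$ and $q=(x,y,t)$, and let $G$ be the open unit ball. The unknowns are a real function $h$ and a complex function $F$. The Lagrangian is $L=h$, and the restriction is

$$\Lambda_hF:=(1+ih_t)(F_x+iF_y)-i(h_x+ih_y)F_t=0. \tag{5.1}$$

This is a system of two real equations for three real unknowns. It can be solved for $F_x$ everywhere. Put

$$Z_h(q)=(z,w)=(x+iy,\ t+ih(q))\in\mathbb C^2,\qquad M_h=Z_h(G).$$

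Then

$$dF\wedge dz\wedge dw=i\,\Lambda_hF\;dx\wedge dy\wedge dt. \tag{5.2}$$

So (5.1) says that $F$ is a CR function on the hypersurface $M_h$. We call $\operatorname{Im}w>h$ the *upper side* of $M_h$.

**PROPOSITION 5.1.** *No smooth solution of* (5.1) *is formally stationary for $L=h$ on any nonempty open set.*

**PROOF.** Put $\omega=F_t/(1+ih_t)$. By (5.2) we have $dF\wedge dz=\omega\,dw\wedge dz$, and hence $d\omega\wedge dz\wedge dw=0$. For a real test function $\varphi$, take $\delta h=\varphi$ and $\delta F=i\omega\varphi$. The linearization of the left side of (5.2) is

$$i\varphi\,d\omega\wedge dz\wedge dw+i\omega\,d\varphi\wedge dz\wedge dw+i\omega\,dw\wedge dz\wedge d\varphi=0 .$$

So $(\delta h,\delta F)$ is a formal variation. Its first variation is $\int\varphi$. □

Let $\mathcal S$ be the set of solutions of (5.1) which are smooth on $\overline G$, with the $C^\infty$ topology. It is closed in a Fréchet space. Let $\mathcal S_+$ be the open subset on which the Hessian of $h$ is positive definite throughout $\overline G$. Then $\mathcal S_+$ is a nonempty Baire space.

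We say that $F$ *extends at* $q\in G$ if near $q$ it is the composition of $Z_h$ with a function holomorphic in a full neighbourhood of $Z_h(q)$. We use two classical facts.

(L) If $(h,F)\in\mathcal S_+$, then near every point of $M_h$ there is a holomorphic function $F^+$ on the upper side, continuous up to $M_h$, with boundary values $F$ (LEWY [1956]).

(H) A compactly supported, $\bar\partial$-closed current $T$ of bidegree $(0,1)$ on $\mathbb C^2$ equals $\bar\partial H$ for a compactly supported distribution $H$ (EHRENPREIS [1961]).

The use of (H) for boundary values is as in HARVEY & LAWSON [1975].

**PROPOSITION 5.2.** *Let $(h,F)\in\mathcal S_+$, and suppose that $F$ extends at no point of $G$. Then every competitor $(\tilde h,\tilde F)$ satisfies $\tilde h\ge h$. If $\tilde h=h$, then $\tilde F=F$.*

**PROOF.** For smooth $(2,1)$-forms $\beta$ on $\mathbb C^2$ define

$$T_{h,F}(\beta)=\int_GF\,Z_h^*\beta,\qquad T=T_{\tilde h,\tilde F}-T_{h,F}.$$

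The current $T$ has measure coefficients and compact support in $M_h\cup M_{\tilde h}$. Let $\beta=\bar\partial(\chi\,dz\wedge dw)=d\chi\wedge dz\wedge dw$. By (5.2),

$$T_{h,F}(\beta)=\int_Gd\big(F\cdot(\chi\circ Z_h)\big)\wedge dz\wedge dw ,$$

and the same formula holds for the competitor. The integral of a Jacobian determinant of Lipschitz functions is unchanged by a compactly supported modification. Hence $T(\beta)=0$, so $T$ is $\bar\partial$-closed.

Take $H$ as in (H). It is holomorphic off the support of $T$, and it vanishes on the unbounded component of the complement of that support. In particular $H=0$ in the region over $G$ where $\operatorname{Im}w>\max(h,\tilde h)$.

Suppose that $\tilde h(q)<h(q)$ for some $q$. Take a small ball around $Z_h(q)$ which lies above $M_{\tilde h}$ and in which (L) applies. In this ball $\bar\partial H=-T_{h,F}$, and $H=0$ on the upper side of $M_h$. Extend $F^+$ by zero to the lower side. Stokes' theorem gives $\bar\partial F^+=\pm T_{h,F}$, with a sign depending on the orientation. So $F^+\pm H$ is holomorphic in the whole ball and equals $F^+$ on the upper side. Then $F$ extends at $q$, a contradiction.

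Now let $\tilde h=h$. The support of $T$ is then a compact subset of $M_h$, so $H=0$ off $M_h$. Write $T=\sum T_l\,d\bar z_l$, and let $\Gamma$ be the fundamental solution of the Laplacian. Then

$$H=\Gamma*\Delta H=4\sum_l\partial_{z_l}\Gamma*T_l ,$$

which is locally integrable. Hence $H=0$, so $T=0$ and $\tilde F=F$. □

**THEOREM 5.3.** *There is a residual subset of $\mathcal S_+$ all of whose elements are strict absolute minima of $\int h$ under the restriction* (5.1). *These fields are stationary for every Lagrangian. None of them is formally stationary for $L=h$ on any nonempty open set.*

**PROOF.** We first show that the generic $F$ extends nowhere. Let $q\in G$ be a rational point and $N$ a positive integer. Let $\mathcal E(q,N)$ be the set of $(h,F)\in\mathcal S_+$ for which the ball of radius $1/N$ around $Z_h(q)$ carries a holomorphic function, bounded by $N$, that restricts to $F$ on $M_h$. These countably many sets contain all fields which extend somewhere. They are closed by Montel's theorem.

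Let $(h,F)\in\mathcal E(q,N)$. As $h$ is convex, there is a nonconstant complex affine function $\ell$ which vanishes at $Z_h(q)$ and satisfies $\operatorname{Im}\ell\ge0$ on $M_h$. Fix $\gamma>0$ so small that $\ell+i\gamma$ has a zero in the ball. The fields

$$\Big(h,\ F+\frac{\varepsilon}{\ell\circ Z_h+i\gamma}\Big),\qquad\varepsilon\ne0,$$

lie in $\mathcal S_+$ and tend to $(h,F)$ as $\varepsilon\to0$. Suppose that one of them lies in $\mathcal E(q,N)$. By subtraction we obtain a holomorphic function $R$ on the ball with $(\ell+i\gamma)R=1$ on a piece of $M_h$. This identity then holds on the whole ball, which is impossible. So $\mathcal E(q,N)$ has empty interior.

Now let $F$ extend nowhere. Proposition 5.2 shows that $(h,F)$ is a strict absolute minimum. For a variation we have $h_\varepsilon\ge h$ for both signs of $\varepsilon$, so its velocity has $\delta h=0$. Then $\Lambda_h\delta F=0$, so $(h,F+\delta F)$ is a competitor and $\delta F=0$. Thus every variation has velocity zero, which gives stationarity for every Lagrangian. The last assertion is Proposition 5.1. □

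**COROLLARY 5.4.** *Let $\Psi$ be a continuous function of $q$ and of finitely many derivatives of $(h,F)$. If $\Psi$ vanishes along all smooth absolute minima of $\int h$ under* (5.1), *then it vanishes along every field in $\mathcal S_+$.*

**PROOF.** The minima are dense in $\mathcal S_+$. □

So on $\mathcal S_+$ this problem has no nontrivial Euler–Lagrange equation of any order.

**COROLLARY 5.5.** *Consider the system*

$$\Lambda_hF=0,\qquad \Lambda_{|q|^2-h}F'=0$$

*of four real equations for five real unknowns. Among its smooth solutions on $\overline G$ with $0<\operatorname{Hess}h<2\,\mathrm{Id}$, those having no competitor other than themselves form a residual set.*

**PROOF.** The category argument above applies to $F$ and $F'$ separately. If neither extends anywhere, Proposition 5.2 gives both $\tilde h\ge h$ and $\tilde h\le h$. It then gives $\tilde F=F$ and $\tilde F'=F'$. □

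**REMARK 5.6.** By (5.2), the restriction (5.1) is a divergence. Hence the nonzero constants are abnormal multipliers at *every* admissible field. The rule with abnormal multipliers holds in this example, but it excludes no field.

## 6. CONCLUSIONS

In three or more independent variables, polynomial data, maximal rank and a smooth minimum do not suffice for the multiplier rule. Allowing abnormal multipliers does not repair it (Theorem 4.1). Under the noncharacteristic condition (3.4), the multipliers can be removed without changing either the competitors or the formal variations (Theorem 3.3). For triple integrals, passing to generic smooth admissible fields does not restore the normal rule either (Theorem 5.3).

Both constructions rely on minima which are smooth but not analytic, and on the Lewy operator, which needs three variables. We make no assertion about analytic minima or about double integrals.

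## APPENDIX A: PROOF OF PROPOSITION 3.1

We begin with a construction which is used in both appendices. Let $B=I\times B'$ be a bounded open box, where $I$ is an $x$-interval with midpoint $x_0$. For $\tau\ge1$ put

$$\Phi=i(t+x_0y)-\tfrac12(x-x_0)^2,\qquad \psi_\tau=e^{\tau\Phi}.$$

Then $\Lambda\psi_\tau=0$. We call a function *flat* if it vanishes to infinite order on $x=x_0$. We write $O(\tau^{-\infty})$ for a quantity which is $O(\tau^{-M})$ for every $M$. For $\theta\in C_c^\infty(B)$ we have three facts.

(a) $\int\theta\psi_\tau=O(\tau^{-\infty})$. This follows by integration by parts in $t$.

(b) If $\theta$ is flat, then $\theta\psi_\tau=O(\tau^{-\infty})$ in every $C^N$ norm. Indeed, $|x-x_0|^{2M}|\psi_\tau|\le C_M\tau^{-M}$.

(c) Given a smooth function $a_0$ and $\varphi_0\in C_c^\infty(B')$, there is a $\varphi\in C_c^\infty(B)$ with $\varphi(x_0,\cdot)=\varphi_0$ and with $(\Lambda-a_0)\varphi-\theta$ flat. The equation determines the Taylor coefficients of $\varphi$ in $x-x_0$ recursively. They have support in one compact set, so Borel's lemma applies.

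Next let $\mathcal O\subset\mathcal A$ be open, let $a_0\in\mathcal O$, and let $N$ be a positive integer. Choose an integer $j\ge1$ so large that, with

$$p_\tau=\tau^{-j}e^{-i\tau(t+x_0y)},$$

we have $a_0+p_\tau\in\mathcal O$ for all large $\tau$. This is possible because $p_\tau\to0$ in $C^{j-1}$. Let $\mathcal O_\tau$ be the set of

$$a=a_0+p_\tau+r\in\mathcal O\qquad\text{with}\qquad\|r\|_{C^{j+N}(K)}<\tau^{-j-N-1}. \tag{A.1}$$

Here $K$ is a fixed closed disc containing the $(y,t)$-projections of all bounded sets that occur below. For large $\tau$ the set $\mathcal O_\tau$ is open and nonempty. To show that a set is nowhere dense, it therefore suffices to show that it misses $\mathcal O_\tau$ for large $\tau$.

Finally, $p_\tau\psi_\tau=\tau^{-j}e^{-\tau(x-x_0)^2/2}$. So, uniformly for $\gamma$ in a bounded subset of $C^1(I)$ with $\gamma(x_0)=1$,

$$\int_Ip_\tau\psi_\tau\,\gamma(x)\,dx=\sqrt{2\pi}\,\tau^{-j-1/2}+O(\tau^{-j-1}). \tag{A.2}$$

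We now prove the proposition in three steps.

*Step 1: a countable covering.* Let $\lambda\ne0$ solve (3.2), and put $\nu=(\Lambda+a)\lambda$. The symbol of $Q$ is injective at $dx$, so (3.2) implies a system which is solved for the highest $x$-derivative of $\lambda$. A distribution solution of such a system is locally a smooth function of $x$ with values in the distributions of the other variables (HÖRMANDER [1983, Theorem 4.4.8 and its proof]).

Multiply $\lambda$ and $\kappa$ by a suitable constant. By the Banach–Steinhaus theorem we can then find a rational box $B$ with $\overline B\subset G$, an integer $N$, and a function $\varphi_0$ from a fixed countable dense set of test functions on $B'$, such that

$$\begin{gathered}
\langle\lambda(x_0),\varphi_0\rangle=1,\qquad |\kappa|\le N,\qquad |\langle\nu,\theta\rangle|\le N\|\theta\|_{C^N},\\
|\langle\lambda(x),\chi\rangle|+|\langle\partial_x\lambda(x),\chi\rangle|\le N\|\chi\|_{C^N}
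\end{gathered}\tag{A.3}$$

for all $x\in I$, $\theta\in C_c^\infty(B)$ and $\chi\in C_c^\infty(B')$. Test functions have as many components as $\lambda$.

There are countably many triples $(B,N,\varphi_0)$. Fix one. We show that the set of $a$ for which (3.2) has a solution on $B$ satisfying (A.3) is nowhere dense. The constants below do not depend on $\tau$, on $a$, or on the solution.

*Step 2: for each fixed $\theta\in C_c^\infty(B)$ we have*

$$\langle\nu,\theta\psi_\tau\rangle=O(\tau^{-\infty}). \tag{A.4}$$

We first find $\theta_1,\theta_2\in C_c^\infty(B)$ such that, in every $C^N$ norm,

$$Q^t(\theta_1\psi_\tau)=(\tau\theta+\theta_2)\psi_\tau+O(\tau^{-\infty}). \tag{A.5}$$

If $Q=\partial_x\Lambda$, then $Q^t=\Lambda\partial_x$ and

$$Q^t(\theta_1\psi_\tau)=\big(\Lambda\partial_x\theta_1-\tau\Lambda((x-x_0)\theta_1)\big)\psi_\tau .$$

By (c), with zero initial value, we can choose $\theta_1$ so that $\Lambda((x-x_0)\theta_1)+\theta$ is flat. Then (b) gives (A.5).

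If $Q$ has first order, then

$$Q^t(\theta_1\psi_\tau)=(\tau S\theta_1+Q^t\theta_1)\psi_\tau ,$$

where $S$ is the symbol of $Q^t$ at $d\Phi$. On $x=x_0$ we have $d\Phi=i(dt+x\,dy)$, so $S$ is surjective there. We can therefore choose $\theta_1$ with $S\theta_1=\theta$ near $x=x_0$. Again (b) gives (A.5).

Now pair (A.5) with $\nu$. The left side gives $\kappa\int\rho\cdot\theta_1\psi_\tau$, which is $O(\tau^{-\infty})$ by (a). Hence

$$\langle\nu,\theta\psi_\tau\rangle=-\tau^{-1}\langle\nu,\theta_2\psi_\tau\rangle+O(\tau^{-\infty}).$$

Repeating this $M$ times and using (A.3) gives the bound $O(\tau^{N-M})$. This proves (A.4).

*Step 3: the contradiction.* Suppose that $a\in\mathcal O_\tau$. By (c), choose $\varphi$ with $\varphi(x_0,\cdot)=\varphi_0$ and with $(\Lambda-a_0)\varphi$ flat. Then

$$\langle\nu,\varphi\psi_\tau\rangle=-\langle\lambda,\psi_\tau(\Lambda-a_0)\varphi\rangle+\langle\lambda,r\varphi\psi_\tau\rangle+\langle\lambda,p_\tau\psi_\tau\varphi\rangle .$$

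The first term on the right is $O(\tau^{-\infty})$ by (b). The second is $O(\tau^{-j-1})$ by (A.1) and (A.3). To the third we apply (A.2) with $\gamma(x)=\langle\lambda(x),\varphi(x,\cdot)\rangle$. We obtain

$$\langle\nu,\varphi\psi_\tau\rangle=\sqrt{2\pi}\,\tau^{-j-1/2}+O(\tau^{-j-1}).$$

For large $\tau$ this contradicts (A.4). □

## APPENDIX B: PROOF OF PROPOSITION 3.2

The variables other than $x,y,t$ enter only as parameters. By Fubini's theorem and continuity we may assume $n=3$.

Let $u$ be a compactly supported Lipschitz function, and let $\hat u(x,y,\zeta)$ be its Fourier transform in $t$. With $\zeta_-=\max(-\zeta,0)$ and $s\ge0$, put

$$\|u\|_s^2=\int(1+\zeta_-)^{2s}|\hat u|^2\,dx\,dy\,d\zeta,\qquad [u]=\sup_{x,y}\int|\hat u|\,d\zeta .$$

The quantity $\|u\|_s$ may be infinite. It measures regularity at negative frequencies only. By the Cauchy–Schwarz inequality and Plancherel's theorem, $\|u\|_0$ and $[u]$ are bounded in terms of the support and the Lipschitz constant of $u$.

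On the transform, $\Lambda$ acts as $X+iY$, with $X=\partial_x$ and $Y=\partial_y-ix\zeta$. Since $XY-YX=-i\zeta$, integration by parts in $L^2(dx\,dy)$ gives

$$\|(X+iY)\hat u\|^2=\|X\hat u\|^2+\|Y\hat u\|^2-\zeta\|\hat u\|^2 .$$

Therefore

$$\zeta_-\|\hat u\|^2\le\|(X+iY)\hat u\|^2. \tag{B.1}$$

If $\Lambda u=0$, then $\hat u=0$ for $\zeta<0$. As $\hat u$ is entire in $\zeta$, we get $u=0$. This proves (i).

For (ii) we use three estimates for functions supported in a fixed ball:

$$\|u\|_{s+1/2}\le\|\Lambda u\|_s+\|u\|_s, \tag{B.2}$$

$$\|u\|_s\le C\|\partial_xu\|_s, \tag{B.3}$$

$$\|uv\|_s\le C_s\big(\|u\|_s[v]+[u]\,\|v\|_s\big). \tag{B.4}$$

The first follows from (B.1). The second is Poincaré's inequality in $x$. The third follows from Young's inequality and $(\zeta+\zeta')_-\le\zeta_-+\zeta'_-$; it is an elementary relative of the product estimates of RAUCH [1979].

Let $(c,f,g)$ be a competitor of $(a,0,0)$, and put $b=c-a$. Then $\partial_xb=f$. If $g=0$, then $f=0$ by (i), and hence $b=0$. So for a nontrivial competitor there are a rational box $B$ and an integer $N$ with the following properties:

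* $b,f,g$ are supported in the ball of radius $N$ and have Lipschitz constants at most $N$;
* $|g|\ge1/N$ on $B$.

Fix $(B,N)$. It suffices to show that for large $\tau$ no $a\in\mathcal O_\tau$ has such a competitor. Suppose that one does. The constants below are independent of $\tau$, of $a$ and of the competitor.

*Step 1: $b$ gains one derivative over $a$ at negative frequencies.* Let $\chi$ be a fixed test function equal to $1$ on the ball of radius $N$. By (A.1), $\chi a$ is bounded in $C^j$. So $\|\chi a\|_j$ and $[\chi a]$ are bounded.

Suppose that $\|b\|_s$, $\|f\|_s$ and $\|g\|_s$ are bounded for some $s\le j$. This holds for $s=0$. Since $\Lambda g=(\chi a+b)g$, estimates (B.4) and (B.2) bound $\|g\|_{s+1/2}$. Since $\Lambda f=g$, two applications of (B.2) bound $\|f\|_{s+1}$. Then (B.3) bounds $\|b\|_{s+1}$. Induction over $s=0,\tfrac12,\dots,j$ gives

$$\|b\|_{j+1}\le C. \tag{B.5}$$

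*Step 2: $b$ cannot cancel $p_\tau$.* By (c) of Appendix A, choose $\varphi\in C_c^\infty(B)$ with $\Lambda\varphi$ flat and $\int\varphi(x_0,y,t)\,dy\,dt=1$. On $B$ the function $g$ has a Lipschitz logarithm, which can be chosen with a bound depending only on $B$ and $N$. The last equation of (3.1) says that $c=\Lambda\log g$ there. By (b),

$$\int c\,\varphi\psi_\tau=-\int(\log g)\,\psi_\tau\Lambda\varphi=O(\tau^{-\infty}). \tag{B.6}$$

We evaluate the same integral using $c=a_0+p_\tau+r+b$. The term $a_0$ contributes $O(\tau^{-\infty})$ by (a). The term $r$ contributes $O(\tau^{-j-1})$ by (A.1). For the term $b$, Parseval's formula gives

$$\Big|\int b\,\varphi\psi_\tau\Big|\le C\int|\hat b(x,y,\zeta)|\,|\hat\varphi(x,y,-\zeta-\tau)|\,dx\,dy\,d\zeta .$$

We have $\tau\le(1+\zeta_-)(1+|\zeta+\tau|)$, and $\hat\varphi$ decreases rapidly in its last argument. So the right side is at most $C\tau^{-j-1}\|b\|_{j+1}$, which is $O(\tau^{-j-1})$ by (B.5). The term $p_\tau$ is given by (A.2). Altogether,

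$$\int c\,\varphi\psi_\tau=\sqrt{2\pi}\,\tau^{-j-1/2}+O(\tau^{-j-1}).$$

For large $\tau$ this contradicts (B.6). Thus the functions $a$ which have a nontrivial competitor lie in a countable union of nowhere dense sets. □
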